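# Exact Deterministic Policies for Constrained Stochastic Shortest Path Problems: An Anytime Algorithm with a Smoothed Time Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A constrained stochastic shortest path problem (C-SSP) asks for a policy of least expected cost subject to bounds on $N$ other expected costs. Hong and Williams gave an anytime algorithm for stationary deterministic policies and proved it optimal and complete. It can, however, enumerate exponentially many policies even on a path with randomly perturbed costs.

We give an anytime algorithm that is also optimal and complete, and we bound its running time. Let $L$ be the input length, $w$ the treewidth of the state graph, and $H$ the largest expected time to the goal from a state visited by an optimal policy. Transitions and budgets are arbitrary. The costs are drawn independently from $[0,1]$ with densities at most $\phi$ and stored to sufficient (logarithmic) precision. Then, with probability at least $1-\rho$, the algorithm finds and certifies an exactly feasible and exactly optimal policy, or proves infeasibility, in time $(LH\phi/\rho)^{O(w+N)}$. For fixed $N$ and polynomially bounded $L,H,\phi,1/\rho$, this is polynomial for bounded treewidth and subexponential in the number of states for planar and lattice domains.

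Without randomness or any bound on $H$, the algorithm brackets the optimum up to factors $1+\epsilon$ in cost and budgets in time $(L/\epsilon)^{O(w+N)}$. Under the randomized Exponential Time Hypothesis, neither exponent can be made $o(w)$, even with one constraint.

**Keywords:** Constrained stochastic shortest path problem, anytime algorithm, smoothed analysis, treewidth

## 1. Introduction

A planner acting under uncertainty seldom has only one concern. A vehicle should arrive early, but it must also limit its fuel use and its exposure to hazards. The constrained stochastic shortest path problem (C-SSP) expresses this by minimizing one expected total cost and bounding several others [1, 2]. Operators often also require a deterministic policy, so that the same state always produces the same action. This requirement turns a linear program into an NP-hard problem [3].

Hong and Williams [4] solve the problem in two stages. They optimize a Lagrangian dual, and then list policies in order of Lagrangian value until the duality gap closes. Their main theorem [4, Theorem 3.1] says that, on a feasible instance, the procedure terminates with an optimal policy. The only bound on its duration is the number of policies, and their experiments report that the last part of the gap closes slowly.

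An efficient exact algorithm for all instances is unlikely, since a C-SSP on a path already contains the knapsack problem. We therefore use smoothed analysis [5], in which an adversary chooses the instance and the costs are then slightly perturbed. Perturbation does not rescue Lagrangian enumeration (Example 2.1).

Our main contribution is an anytime algorithm that keeps the guarantee of [4] and adds a bound on the time to *exact* termination (Theorem 3.1). With independently perturbed costs, the time is $(LH\phi/\rho)^{O(w+N)}$ with probability at least $1-\rho$, in the notation of the abstract. The output is optimal for the instance actually drawn, and no budget is relaxed. Cycles, improper policies and exponentially small probabilities are allowed, and $H$ refers to an optimal policy only. The algorithm also has a worst-case convergence rate that does not involve $H$.

The obstacle to exactness is that a policy may visit a state with exponentially small probability. The best and second-best policies can then be exponentially close despite the perturbation. We show that the perturbation nevertheless separates the optimum from every other policy *in proportion to how often that policy deviates from it*. We then reshape the costs repeatedly, so that the error of a fixed-precision dynamic program shrinks in the same proportion.

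Finally, we prove conditional lower bounds. The exponent must be linear in $w$. Among recursively enumerable subgraph-closed classes of state graphs, only those of bounded treewidth admit a polynomial bound of this kind. The parameter $H$ cannot be dropped.

### 1.1. Related work

Exact methods for deterministic policies use mixed integer programming [6, 7], possibly with heuristic search [8], or the enumeration of [4]. We know of no subexponential bound for these methods, worst-case or smoothed, even at bounded treewidth. Schmalz and Trevizan [9] develop the first stage of [4] into an algorithm for stochastic policies.

Polynomial guarantees are known for approximate solutions. McMahan [10, 11] gives schemes for finite-horizon problems, using deterministic policies that depend on the history. Khonji [12] presents a scheme for finite-horizon problems with one constraint under a locality assumption. Treewidth has been used for unconstrained Markov decision processes [13], and for polynomial optimization with additive tolerances [14]. None of these results gives an exact constrained optimum.

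The closest work in method is that of Beier and Vöcking [15], extended by Röglin and Vöcking [16]. They turn pseudopolynomial algorithms into exact smoothed polynomial ones by generalizing the isolation lemma [17]. Their variables are integers of polynomial range, so the relevant gaps are inverse polynomial. Occupation measures lack this property. Our Lemma 4.1 adapts their argument to all scales at once.

Several other ingredients are borrowed. Potential-based shaping is from [18]. Our use of it resembles iterative refinement for linear programs [19], and our sharpness condition is a form of weak sharp minimum [20]. The dynamic program computes a two-sided version of an approximate Pareto set [21], by bucket elimination [22] with rounded values [23]. It uses cut balance [24] and an entrywise perturbation bound in the spirit of [25].

To summarize, our guarantee is exact, as in [4], but comes with a time bound. The new steps are the refinement scheme with its stopping certificate, and a forest summary that keeps the exponent linear in $w$ in the presence of arbitrary cycles.

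### 1.2. Organization

Section 2 fixes the model. Section 3 presents the algorithm and the main theorem. Section 4 completes the smoothed analysis, Section 5 proves the lower bounds, and Section 6 concludes. Appendix A constructs the dynamic program.

## 2. Background

### 2.1. Constrained stochastic shortest path problem

We merge all goals into one state $\bot$. An instance consists of a set $\mathcal S$ of $n$ non-goal states, an initial state $\bar s\in\mathcal S$, nonempty finite action sets $\mathcal A(s)$, transition probabilities $T(s,a,t)$, costs $C_0,\dots,C_N$, and budgets $\Delta=(\Delta_1,\dots,\Delta_N)$, where $N\ge1$. Each $C_i$ maps the set $\mathcal E$ of state–action pairs to $[0,1]$. All data are explicitly listed binary fractions, of total length $L$.

A *policy* $\pi$ chooses one action $\pi(s)$ in each state. It is *proper* if it reaches $\bot$ from $\bar s$ with probability one. Improper policies have infinite primary cost in [4], so we optimize over the set $\Pi$ of proper policies.

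For $\pi\in\Pi$, let $x_\pi(s)$ be the expected number of visits to $s$. Put $x_\pi(s,a)=x_\pi(s)$ if $a=\pi(s)$, and $x_\pi(s,a)=0$ otherwise. For $c:\mathcal E\to\mathbb R$, write $c\cdot x_\pi=\sum_{e\in\mathcal E}c(e)x_\pi(e)$, and let $V_i(\pi)=C_i\cdot x_\pi$. The optimal value is

$$f^*=f^*(\Delta)=\min\{V_0(\pi):\pi\in\Pi,\ V_i(\pi)\le\Delta_i\text{ for }i=1,\dots,N\},$$

with $\min\emptyset=\infty$. A given policy can be evaluated exactly in polynomial time by solving a linear system.

A simple path of positive probability uses distinct input entries, so its probability is at least $2^{-L}$. Apply this to a path from $\bar s$ to $s$, and to a path from $s$ to $\bot$. For $\pi\in\Pi$ we obtain

$$x_\pi(s)=0\quad\text{or}\quad 2^{-L}\le x_\pi(s)\le2^L. \tag{1}$$

### 2.2. Treewidth and lifetime

The *state graph* is the undirected graph on $\mathcal S$ in which distinct states are adjacent if some action moves one to the other with positive probability. We denote its treewidth by $w$.

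The *lifetime* $H(\pi)$ is the maximum, over the states visited by $\pi$, of the expected number of steps that $\pi$ takes from that state to $\bot$. Let $H$ be the least lifetime of an optimal policy, and let $H=1$ for an infeasible instance. An acyclic instance has $H\le n$. If every step ends the process with probability at least $q$, as in a discounted problem, then $H\le1/q$.

### 2.3. Smoothed instances

**Definition 2.1.** (Smoothed instance) In a *$\phi$-smoothed instance with precision $b$*, all data other than the costs are fixed arbitrarily. Each $C_i(e)$ is drawn independently from its own distribution on $[0,1]$ with density at most $\phi$, and is truncated to $b$ binary digits.

This is the model of [15] with finite precision. For example, the adversary may confine each cost to an interval of length $1/\phi$. Note that $H$ depends on the draw.

**Example 2.1.** Let $N=1$ and $\Delta_1=1/2$. The initial state has two actions, whose cost vectors are within $1/32$ of $(0,1)$ and $(1,0)$ in each coordinate. With probability $1/(8m)$, either action enters a chain of $m$ states leading to $\bot$; otherwise it goes directly to $\bot$. Each chain state has two actions that advance along the chain, with arbitrary costs in $[0,1]$.

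Only the second initial action is feasible, so $f^*\ge31/32$. Consider the Lagrangian value $V_0+\lambda(V_1-\Delta_1)$. If $0\le\lambda\le1$, it is at most $25/32$ for all $2^m$ policies using the first action. If $\lambda\ge1$, the same holds for all $2^m$ policies using the second. Hence the gap-closing stage of [4] lists at least $2^m$ policies for every multiplier, although $w=1$, $H\le m+1$, and $\phi=32$ is allowed.

### 2.4. Cost shaping

For a *potential* $h:\mathcal S\to\mathbb R$, with $h(\bot)=0$, define

$$c^h(s,a)=c(s,a)+\sum_tT(s,a,t)h(t)-h(s).$$

Flow conservation gives, for every $\pi\in\Pi$,

$$c\cdot x_\pi=h(\bar s)+c^h\cdot x_\pi. \tag{2}$$

Shaping therefore preserves the difference between the values of any two proper policies.

## 3. Anytime Algorithm for C-SSP

### 3.1. Overview of the algorithm

The algorithm rests on the following subroutine, which is constructed in Appendix A.

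**Proposition 3.1.** (Cover) *Let $c_1,\dots,c_m:\mathcal E\to\mathbb Q_{\ge0}$, with $m\ge1$, and let $\delta\in(0,1]$. Let $L'$ be the total length of these functions and the instance. In time $(L'/\delta)^{O(w+m)}$ one can compute a list $\mathcal L\subseteq\Pi$ such that every $\pi\in\Pi$ has a representative $\pi'\in\mathcal L$ with*

$$|c_j\cdot x_\pi-c_j\cdot x_{\pi'}|\le\delta\,c_j\cdot x_{\pi'}\qquad(j=1,\dots,m).$$

We maintain one potential $h_i$ for each cost, and define

$$W_i(\pi)=|C_i^{h_i}|\cdot x_\pi.$$

We apply Cover, with $\delta\le1/2$, to the $2(N+1)$ positive and negative parts of the functions $C_i^{h_i}$. By (2), a policy $\pi$ and its representative $\pi'$ satisfy

$$|V_i(\pi)-V_i(\pi')|\le\delta W_i(\pi')\le2\delta W_i(\pi)\qquad(i=0,\dots,N). \tag{3}$$

Decreasing $\delta$ is expensive. The algorithm instead looks for potentials that decrease $W_i$ at the optimal policy. It works in rounds, indexed by a guess $K$ of how well conditioned the instance is. Pass $j=0$ of a round is Stage 1, and the remaining passes form Stage 2.

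**Algorithm 1: Anytime algorithm with reshaping**

Start with $\mathrm{LB}=0$, $\mathrm{UB}=\infty$ and no incumbent. For $K=1,2,4,\dots$, set $\delta=1/(32K^3)$ and $h_0=\dots=h_N=0$, and perform the following pass for $j=0,1,\dots,L+1$.

1. Compute the list $\mathcal L$ for the current potentials, and evaluate its policies exactly.
2. If $\mathcal L$ contains a feasible policy with $V_0<\mathrm{UB}$, make the best such policy the incumbent and update UB.
3. Replace LB by the larger of LB and
$$\min\{V_0(\pi)-\delta W_0(\pi):\pi\in\mathcal L,\ V_i(\pi)-\delta W_i(\pi)\le\Delta_i\text{ for all }i\ge1\}. \tag{4}$$
4. If $\mathrm{LB}\ge\mathrm{UB}$, return the incumbent, or "infeasible" if there is none.
5. Let $\pi_j$ minimize $V_0$ among the policies in $\mathcal L$ with $V_i\le\Delta_i+2\delta K2^{-j}$ for all $i\ge1$. If there are none, go to the next round.
6. For each $i=0,\dots,N$, replace $h_i$ by a minimizer of $|C_i^h|\cdot x_{\pi_j}$ over $h\in[0,K]^{\mathcal S}$.

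As a safeguard, half of the computation time goes to a plain enumeration of all policies. If the enumeration finishes first, its answer is returned and both bounds are set to $f^*$.

Step 6 is a linear program whose data depend only on the instance, $K$ and $\pi_j$. We take a basic optimal solution, so the potentials have length polynomial in $L$ and $\log K$ in every pass. Consequently, all rounds up to $K$ take total time

$$(LK)^{O(w+N)}. \tag{5}$$

The algorithm is deterministic and is not given $H$, $\phi$, $\rho$ or $\epsilon$.

**Theorem 3.1.** *Algorithm 1 has the following properties.*

*(a) On every instance, each incumbent is feasible and $\mathrm{LB}\le f^*\le\mathrm{UB}$ at all times. The algorithm terminates with an optimal policy or a correct report of infeasibility, within time $L^{O(1)}\prod_s|\mathcal A(s)|$.*

*(b) On every instance and for every $\epsilon\in(0,1)$, after time $(L/\epsilon)^{O(w+N)}$,*

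$$\frac{f^*((1+\epsilon)\Delta)}{1+\epsilon}\le\mathrm{LB}\le\mathrm{UB}\le(1+\epsilon)\,f^*\!\left(\frac{\Delta}{1+\epsilon}\right).$$

*(c) Consider a $\phi$-smoothed instance with precision $b$, and let $6\phi L^22^{-b}\le\rho<1$. With probability at least $1-\rho$, the algorithm terminates within time*

$$(LH\phi/\rho)^{O(w+N)}.$$

The constants in the exponents are absolute. As in [15], part (c) is a tail bound and does not bound the expected time.

### 3.2. Stage 1: Bracketing the optimum

*Proof of Theorem 3.1(a) and (b).* Incumbents are evaluated exactly, so they are feasible and $\mathrm{UB}\ge f^*$. If an optimal policy $\pi^*$ exists, its representative $\pi'$ satisfies $V_i(\pi')-\delta W_i(\pi')\le V_i(\pi^*)$ for every $i$, by (3). Thus (4) is at most $f^*$. This is trivially true when $f^*=\infty$. Step 4 is therefore correct, and the safeguard gives the time bound in (a).

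For (b), consider pass $0$ of the first round with $K\ge1/\epsilon$. Here $W_i=V_i$ and $1/(1-\delta)\le1+\epsilon$. By (3), every $\pi$ has a representative with $V_i(\pi')\le(1+\epsilon)V_i(\pi)$ for all $i$. Taking $\pi$ optimal for the budgets $\Delta/(1+\epsilon)$, if these are feasible, gives the bound on UB.

Every policy admitted in (4) is feasible for the budgets $(1+\epsilon)\Delta$, and contributes $(1-\delta)V_0\ge V_0/(1+\epsilon)$. This gives the bound on LB. If the algorithm stops earlier, both bounds equal $f^*$, and the claim follows because $f^*$ is nonincreasing in the budgets. The time bound is (5). □

### 3.3. Stage 2: Closing the gap

Fix an optimal policy $\pi^*$ and put $x^*=x_{\pi^*}$. Define the *residual* and the *deviation* of $\pi\in\Pi$ by

$$r(\pi)=\max\{V_0(\pi)-f^*,\ V_1(\pi)-\Delta_1,\dots,V_N(\pi)-\Delta_N\},$$

$$\operatorname{dev}(\pi)=\sum_{e:\,x^*(e)=0}x_\pi(e).$$

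For an infeasible instance, put $x^*=0$ and omit the first term of the maximum. We always have $r(\pi)\ge0$, since a policy either violates a budget or costs at least $f^*$.

**Definition 3.1.** (Sharpness) An instance is *$K$-sharp* if $\operatorname{dev}(\pi)\le K\,r(\pi)$ for every $\pi\in\Pi$. For a feasible instance, this must hold for some optimal policy $\pi^*$ with $H(\pi^*)\le K$.

A policy with small deviation is close to $\pi^*$, whatever its own lifetime.

**Lemma 3.1.** *Suppose $H(\pi^*)\le K$. For each $i$ there is $h\in[0,K]^{\mathcal S}$ such that $C_i^h$ vanishes on the support of $x^*$. Moreover, for every $\pi\in\Pi$,*

$$\sum_{e\in\mathcal E}|x_\pi(e)-x^*(e)|\le3K\operatorname{dev}(\pi).$$

*Proof.* Let $c:\mathcal E\to[-1,1]$. If $\pi^*$ visits $s$, let $h(s)$ be the expected total $c$-cost of $\pi^*$ from $s$. Put $h(s)=0$ elsewhere. Then $|h|\le K$, and $h\ge0$ when $c\ge0$. The policy evaluation equations say that $c^h$ vanishes on the support of $x^*$. Taking $c=C_i$ proves the first claim.

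In general $|c^h|\le1+2K\le3K$, so (2) gives

$$c\cdot(x_\pi-x^*)=c^h\cdot x_\pi\le3K\operatorname{dev}(\pi).$$

Take $c$ to be the sign of $x_\pi-x^*$. □

We now show that each pass halves the error bound, and that the last pass certifies optimality.

**Proposition 3.2.** *If $K\ge1$ is a power of two and the instance is $K$-sharp, then Algorithm 1 stops no later than round $K$.*

*Proof.* Consider round $K$. For $h\in[0,K]^{\mathcal S}$ we have $|C_i^h|\le1+K\le2K$. Suppose first that the instance is feasible.

**Finding the optimum.** Put $\omega_j=K2^{-j}$. We claim that $W_i(\pi^*)\le\omega_j$ for all $i$ at the start of pass $j$. For $j=0$, we have $W_i(\pi^*)=V_i(\pi^*)\le H(\pi^*)\le K$.

Assume the claim for $j$. By (3), the representative of $\pi^*$ is eligible in step 5 and has primary cost at most $f^*+2\delta\omega_j$. Hence $\pi_j$ exists and $r(\pi_j)\le2\delta\omega_j$. Sharpness gives

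$$\operatorname{dev}(\pi_j)\le2K\delta\omega_j. \tag{6}$$

The potential of Lemma 3.1 is a candidate in step 6. After that step, therefore, $W_i(\pi_j)\le2K\operatorname{dev}(\pi_j)$. The second part of the lemma now gives

$$W_i(\pi^*)\le W_i(\pi_j)+2K\cdot3K\operatorname{dev}(\pi_j)\le8K^2\operatorname{dev}(\pi_j). \tag{7}$$

By (6), this is at most $16K^3\delta\omega_j=\omega_{j+1}$, which proves the claim.

For $j=L$, inequality (6) gives $\operatorname{dev}(\pi_L)<2^{-L}$. By (1), $\operatorname{dev}(\pi_L)=0$, so $x_{\pi_L}=x^*$ by Lemma 3.1. Thus $\mathrm{UB}=f^*$ after pass $L$.

**Certifying the optimum.** By (7), the potentials in pass $L+1$ satisfy $W_i(\pi^*)=0$. Each $C_i^{h_i}$ then vanishes on the support of $x^*$. For every $\pi\in\Pi$ and every $i$, it follows that

$$\delta W_i(\pi)\le2K\delta\operatorname{dev}(\pi)\le2K^2\delta\,r(\pi)\le r(\pi)/2. \tag{8}$$

Let $\pi$ be admitted in (4). Then $V_i(\pi)-\Delta_i\le r(\pi)/2$ for all $i\ge1$. If $r(\pi)=0$, the policy is feasible and $W_0(\pi)=0$, so it contributes at least $f^*$. If $r(\pi)>0$, then necessarily $r(\pi)=V_0(\pi)-f^*$, and it contributes at least $f^*+r(\pi)/2$. Hence $\mathrm{LB}\ge f^*=\mathrm{UB}$, and the algorithm stops.

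**Infeasible instances.** Here $x^*=0$, so (8) already holds in pass $0$. Every $\pi\in\Pi$ has some $i\ge1$ with $V_i(\pi)-\Delta_i=r(\pi)>0$. No policy is admitted in (4), so $\mathrm{LB}=\infty$ and the algorithm stops. □

## 4. Smoothed Analysis

It remains to show that perturbed instances are usually sharp. We use one isolation event for each state–action pair and each binary scale of its occupation measure. By (1), there are only $2L+1$ scales.

**Lemma 4.1.** *Fix all data other than the costs. Suppose the costs are independent, and each lies in any given closed interval of length $\sigma>0$ with probability at most $\beta$. With probability at least $1-3L^2\beta$,*

$$\operatorname{dev}(\pi)\le\frac{2n}{\sigma}\,r(\pi)\qquad\text{for all }\pi\in\Pi,$$

*whichever optimal policy defines $x^*$, and also when the instance is infeasible.*

*Proof.* The set $\Pi$ and the vectors $x_\pi$ are not random. Fix $e\in\mathcal E$ and an integer $\ell\in[-L,L]$ for which

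$$\Pi_{e,\ell}=\{\pi\in\Pi:x_\pi(e)\ge2^\ell\}$$

is nonempty. Condition on all costs except $u=(C_0(e),\dots,C_N(e))$.

Let $f_e$ be the least primary cost of a feasible policy with $x_\pi(e)=0$. It does not depend on $u$. Define

$$\Phi(u)=\min_{\pi\in\Pi_{e,\ell}}\max\{V_0(\pi)-f_e,\ V_1(\pi)-\Delta_1,\dots,V_N(\pi)-\Delta_N\},$$

omitting the first term if $f_e=\infty$. This formula makes sense for every $u\in\mathbb R^{N+1}$. The function $\Phi$ is nondecreasing in each coordinate, and

$$\Phi(u-\sigma\mathbf 1)\le\Phi(u)-\sigma2^\ell.$$

Call $(e,\ell)$ *bad* if $0\le\Phi(u)<\sigma2^\ell$. In that case, lower the coordinates of $u$ by $\sigma$ one at a time, in a fixed order. At some coordinate $i$, the value of $\Phi$ passes from nonnegative to negative.

Fix $i$ and the other coordinates. By monotonicity, the values of $u_i$ for which this happens lie in an interval of length $\sigma$. Thus $(e,\ell)$ is bad with probability at most $(N+1)\beta$. Since $(N+1)|\mathcal E|\le L$, the probability that any pair is bad is at most $L(2L+1)\beta\le3L^2\beta$.

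Suppose no pair is bad, and let $x^*(e)=0<x_\pi(e)$. Choose $\ell$ with $2^\ell\le x_\pi(e)<2^{\ell+1}$. Since $x^*(e)=0$, we have $f_e=f^*$. Hence $\Phi(u)$ is the minimum of $r$ over $\Pi_{e,\ell}$, and is nonnegative. As $(e,\ell)$ is not bad,

$$r(\pi)\ge\Phi(u)\ge\sigma2^\ell\ge\sigma x_\pi(e)/2.$$

A policy uses at most $n$ pairs, and summing over them proves the lemma. □

*Proof of Theorem 3.1(c).* Put $\sigma=\rho/(6\phi L^2)\ge2^{-b}$. A truncated cost lies in a given interval of length $\sigma$ with probability at most $\phi(\sigma+2^{-b})\le2\phi\sigma$. By Lemma 4.1, with probability at least $1-\rho$ the instance is $K$-sharp for every $K\ge\max\{H,2n/\sigma\}$. Apply Proposition 3.2 and (5). □

**Corollary 4.1.** *In the setting of Theorem 3.1(c), fix $N$. Suppose that $L$, $\phi$, $1/\rho$ and, for every draw, $H$ are polynomially bounded in $n$. With probability at least $1-\rho$, Algorithm 1 solves the instance exactly in time*

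- *$n^{O(1)}$, if the treewidth is bounded;*
- *$2^{O(\sqrt n\log n)}$, if the state graph is planar or excludes a fixed minor;*
- *$2^{O(n^{1-1/d}\log n)}$, if $\mathcal S=\{1,\dots,m\}^d$ for fixed $d$ and transitions within $\mathcal S$ have bounded length.*

*Proof.* Graphs excluding a fixed minor have treewidth $O(\sqrt n)$ [26]. In the lattice case, adjacent states are $O(m^{d-1})$ positions apart in lexicographic order, so $w=O(n^{1-1/d})$. □

## 5. Lower Bounds

Throughout this section $N=1$. We say that an algorithm *solves smoothed instances* within a time bound if, whenever $18\phi L^22^{-b}\le1$, it gives a correct exact answer within that bound with probability at least $2/3$. This is the guarantee of Theorem 3.1(c) with $\rho=1/3$.

Our reductions specify nominal costs and a power of two $\phi$. Each cost is then drawn uniformly from a dyadic interval of length $1/\phi$ in $[0,1]$ that contains its nominal value. Thus each cost moves by at most $1/\phi$, and logarithmically many bits per cost meet the condition on $b$.

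### 5.1. Dependence on treewidth

In *Grid Tiling* we are given nonempty sets $S_{ij}\subseteq\{1,\dots,D\}^2$ for $1\le i,j\le k$. We must choose $(\alpha_{ij},\beta_{ij})\in S_{ij}$ with $\alpha_{ij}=\alpha_{i+1,j}$ and $\beta_{ij}=\beta_{i,j+1}$ wherever these are defined.

The problem is W[1]-hard with parameter $k$. Under the Exponential Time Hypothesis (ETH), it has no $\psi(k)D^{o(k)}$ algorithm for any computable $\psi$ [27, Chapter 14]. The same reductions exclude randomized algorithms under randomized ETH.

**Theorem 5.1.** *The following statements hold even for acyclic instances, for which $H\le n$.*

*(a) Under randomized ETH, no algorithm solves smoothed instances with planar state graphs in time $\psi(n)(L\phi)^{o(w)}$ or $\psi(n)(L\phi)^{o(\sqrt n)}$, for any computable $\psi$. The same holds, with $1/\epsilon$ in place of $\phi$, for finding an incumbent as in Theorem 3.1(b).*

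*(b) Let $\mathcal G$ be a recursively enumerable, subgraph-closed class of unbounded treewidth. If smoothed instances with state graphs in $\mathcal G$ can be solved in time polynomial in $L$ and $\phi$, then every problem in W[1] has a randomized fixed-parameter algorithm.*

*Proof.* **Tilings as path weights.** Add a row and a column of cells whose sets are $\{1,\dots,D\}^2$. Direct the resulting $(k+1)\times(k+1)$ grid rightward and downward. The choice at $(i,j)$ gives weight $\alpha_{ij}$ to the arc to $(i,j+1)$, and weight $D\beta_{ij}$ to the arc to $(i+1,j)$.

The two routes around a unit square have equal weight exactly when

$$\alpha_{ij}-\alpha_{i+1,j}=D(\beta_{ij}-\beta_{i,j+1}).$$

The left side has absolute value less than $D$, so this means that both sides vanish. Hence a tiling exists if and only if some choice gives all paths from $(1,1)$ to $(k+1,k+1)$ the same weight. Every path has weight at most $R=2kD^2$.

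**The instance.** Put $p=4^{-k}$ and $\tau=p/(4R^2)$. The cells are the states, their sets are the actions, and $\bar s=(1,1)$. A state selects an outgoing arc uniformly at random. If the arc has weight $a$, the process follows it with probability $(1-\tau)^a$ and otherwise goes to $\bot$.

The last corner goes to $\bot$ with nominal costs $(1,0)$. Elsewhere, $C_0=0$ and $C_1$ is the probability of going to $\bot$ in that step. The nominal values are therefore

$$V_0=Z,\qquad V_1=1-Z,\qquad Z=\mathbb E[(1-\tau)^\Omega],$$

where $\Omega$ is the weight of the corner-to-corner path obtained from uniform arc choices. The probability of each such path is a positive multiple of $p$.

**The gap.** Fix an integer $\omega\in[0,R]$. Put $Z_0=(1-\tau)^\omega\ge1/2$ and $\theta=p\tau^2/8$. We claim that

$$|Z-Z_0|\ge\theta\quad\text{unless }\Omega\equiv\omega. \tag{9}$$

Let $t=-\ln(1-\tau)\in[\tau,2\tau]$ and $\xi=t(\omega-\Omega)$. Then $Z/Z_0=\mathbb E[e^\xi]$ and $|\xi|\le1$, so

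$$1+\xi+\xi^2/4\le e^\xi\le1+\xi+\xi^2.$$

If $\mathbb E[\Omega]\ne\omega$, then $|\mathbb E[\xi]|\ge tp$, whereas $\mathbb E[\xi^2]\le t^2R^2\le tp/2$. Thus $|Z/Z_0-1|\ge tp/2$. If $\mathbb E[\Omega]=\omega$ but $\Omega\not\equiv\omega$, then $Z/Z_0-1\ge pt^2/4$. Both cases give (9).

**Recovering a tiling.** Set $\Delta_1=1-Z_0+\theta/2$, and let $\phi$ be the least power of two that is at least $4n/\theta$. The perturbation changes every policy's values by at most $\theta/4$.

A policy with $\Omega\equiv\omega$ is feasible and has primary cost at most $Z_0+\theta/4$. Any other feasible policy has $Z\ge Z_0-3\theta/4$. By (9) it has $Z\ge Z_0+\theta$, and so its primary cost is at least $Z_0+3\theta/4$. Thus, if some policy has $\Omega\equiv\omega$, every optimal policy does. On the nominal instance, the same holds for any incumbent satisfying Theorem 3.1(b) with $\epsilon=\theta/4$.

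We try all $\omega$ and check the returned policies. This decides Grid Tiling with one-sided error. Since $w=\sqrt n=k+1$, and $L$, $\phi$ and $1/\epsilon$ are at most $2^{O(k)}D^{O(1)}$, part (a) follows.

For (b), split each cell into an entry vertex and an exit vertex joined by an arc. The resulting graph is planar and has maximum degree three. Graphs excluding a fixed planar minor have bounded treewidth [28], so this graph is a minor of a member of $\mathcal G$. Since its degrees are at most three, that member contains a subdivision of it, and the subdivision belongs to $\mathcal G$.

Enumerating $\mathcal G$ finds such a subdivision in time depending only on $k$. Let the exit vertices act as the cells did, and give all other vertices one deterministic forward action of nominal cost zero. The preceding argument applies, with $n$ a computable function of $k$. A polynomial bound would then solve Grid Tiling in randomized time $\psi(k)D^{O(1)}$. □

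### 5.2. Dependence on lifetime

**Proposition 5.1.** *Unless $\mathrm{NP}=\mathrm{RP}$, no algorithm solves smoothed instances with $w\le4$ in time polynomial in $L$ and $\phi$ alone.*

*Proof.* Take a Partition instance with $m$ positive integers of sum $B\ge2$. Let $u_1,\dots,u_m$ be these integers divided by $B$, and write $u(I)=\sum_{i\in I}u_i$. Put $\eta=1/(8B^2)$ and $M=4m/\eta^2$.

The states are $\bar s$, a hub, the items $1,\dots,m$, and two states $z_0,z_1$. From $\bar s$, item $i$ is entered with probability $1/m$. From the hub, it is entered with probability $u_i$. At item $i$, the action *skip* leads to $z_1$. The action *take* leads to the hub with probability $\eta u_i$, and otherwise to $z_0$. Each $z_j$ goes to $\bot$ with probability $1/M$, and otherwise stays in place.

The state graph is $K_{4,m}$, so $w\le4$. The nominal cost $C_j$ is one at $z_j$ and zero elsewhere. Let $\phi$ be the least power of two that is at least $16m$.

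Let $I$ be the set of items taken, and let $q$ be the probability of reaching $z_0$. The probability $p$ of reaching $z_1$ from the hub satisfies $p=1-u(I)+\eta p\sum_{i\in I}u_i^2$. Therefore

$$mq=|I|-\eta u(I)p=|I|-\eta u(I)(1-u(I))-\eta^2\xi\quad\text{for some }\xi\in[0,1].$$

In particular, $|I|-1/32\le mq\le|I|$. If $u(I)=1/2$, then $mq\le|I|-\eta/4$. Otherwise $u(I)(1-u(I))\le1/4-2\eta$, and $mq\ge|I|-\eta/4+\eta^2$.

The expected number of steps before reaching $z_0$ or $z_1$ is at most three, and these steps contribute at most one to each value. Hence $|V_1/M-(1-q)|\le1/(8m)$. For an integer $k\in[1,m]$, set $\Delta_1=M(1-(k-1/2)/m)$. A policy is then feasible exactly when $|I|\ge k$.

Up to a term in $[0,1]$, $V_0$ is an affine function of $q$ with slope at least $M/2=2m/\eta^2$. Thus, if some set of size $k$ has $u(I)=1/2$, every optimal policy takes such a set. Trying all $k$ and checking the outputs puts Partition in RP. □

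## 6. Conclusion

The optimality and completeness guarantee of Hong and Williams can be combined with a quantitative termination bound. With independently perturbed costs, Algorithm 1 closes the gap exactly in time $(LH\phi/\rho)^{O(w+N)}$ with probability at least $1-\rho$. Under the hypotheses of Section 5, the linear dependence of the exponent on $w$ is necessary, and $H$ cannot be omitted.

These results are theoretical. The algorithm reads the entire state graph and has not been evaluated experimentally. Combining reshaping with heuristic forward search, and obtaining a comparable bound on the expected time, remain open.

## Appendix A. Construction and correctness of Cover

We guess a rounded occupation value for every state. Checking approximate flow conservation state by state is not enough, because a cycle can amplify a small error exponentially. We instead check that every cut is approximately balanced. A spanning forest with $O(w)$ edges carries enough information to do so during elimination.

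Let $\gamma$ be the largest power of two that is at most $\delta/(20(n+1)^4)$. A *float* is zero or a number $j2^\ell$, where $j,\ell$ are integers and $1/\gamma\le j<2/\gamma$. Rounding a nonnegative number down to a float multiplies it by a factor in $[1-\gamma,1]$.

### A.1. Balanced labelings

A *network* is a loopless directed multigraph whose edges have positive capacities and real flows. For a vertex set $U$, let $\operatorname{net}(U)$ be the flow leaving $U$ minus the flow entering it. Let $\operatorname{cap}(U)$ be the largest capacity of an edge crossing the cut in either direction, or zero if there is none. The *defect* is the least $d\ge0$ such that

$$|\operatorname{net}(U)|\le d\operatorname{cap}(U)\quad\text{for all }U.$$

Components and forests refer to the underlying undirected graph.

A *labeling* $(\pi,y)$ assigns to each state an action $\pi(s)$ and a float $y(s)\in\{0\}\cup[2^{-L},2^L]$. Put $P_\pi(s,t)=T(s,\pi(s),t)$, and add a restart by setting $P_\pi(\bot,\bar s)=1$ and $y(\bot)=1$.

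The network of the labeling has vertex set $\mathcal S\cup\{\bot\}$. It has an edge from $s$ to $t\ne s$ whenever $z=y(s)P_\pi(s,t)>0$. This edge has flow $z$, and its capacity is the power of two in $(z/2,z]$.

A labeling is *$d$-balanced* if its network has defect at most $d$ and every state with $y(s)>0$ lies in the component of $\bot$. The *canonical labeling* of $\pi\in\Pi$ rounds each $x_\pi(s)$ down to a float. By (1), it is a valid labeling.

**Lemma A.1.** *Canonical labelings are $4\gamma(n+1)^2$-balanced. Conversely, if $(\pi,y)$ is $d$-balanced with $d<1$, then $\pi$ is proper and*

$$(1-d)^ny(s)\le x_\pi(s)\le(1-d)^{-n}y(s)\quad\text{for all }s.$$

*Proof.* For a proper policy, with $x_\pi(\bot)=1$, the flows $x_\pi(s)P_\pi(s,t)$ form a circulation. Canonical rounding preserves their support and changes each flow by at most $4\gamma$ times the edge's capacity. There are at most $(n+1)^2$ edges, and all visited states are connected to $\bot$. This proves the first claim.

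For the converse, consider any cut crossed by an edge. Its largest capacity is at most the larger of its inflow and outflow. The smaller of these is therefore at least $1-d$ times the larger, and both are positive.

It follows that the component $Q$ of $\bot$ is strongly connected. It contains $\bar s$, and each of its vertices has an outgoing edge, so $y>0$ on $Q$. Every transition of $\pi$ from $Q$ is thus a self-loop or an edge of the network. Hence $\pi$ is proper, and $x_\pi$ and $y$ both have support $Q$.

Sort the ratios $x_\pi(s)/y(s)$ on $Q$ as $a_1\ge\dots\ge a_{|Q|}$. Let $U$ consist of the first $j<|Q|$ vertices, and let $\operatorname{out}(U)$ and $\operatorname{in}(U)$ be its flows in the labeling's network. The true circulation is balanced across $U$, so

$$a_j\operatorname{out}(U)\le a_{j+1}\operatorname{in}(U).$$

Thus $a_{j+1}\ge(1-d)a_j$. The ratio at $\bot$ is one and $|Q|\le n+1$, which gives the bounds. □

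### A.2. Two operations on networks

To *compress* a subnetwork, replace it by a spanning forest of maximum total capacity. Give the forest the unique flows that preserve the net flow at every vertex. These exist because the net flows sum to zero on each component. Then round each flow toward zero to a multiple of $\gamma$ times its edge's capacity.

To *eliminate* a vertex $v$, contract an incident edge of maximum capacity, merging $v$ into the other endpoint and discarding loops. If $v$ is isolated, delete it. Its *imbalance* is $t_v=|\operatorname{net}(\{v\})|/\operatorname{cap}(\{v\})$ before the operation, or zero if it is isolated. Ties in both operations are broken by a fixed rule.

**Lemma A.2.** *In a network with at most $n+1$ vertices, compressing a subnetwork changes the defect by at most $n\gamma$. If eliminating $v$ changes the defect from $d$ to $d'$, then $d'\le d\le d'+t_v$. Neither operation changes which of the remaining vertices are connected.*

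*Proof.* A maximum spanning forest contains an edge of maximum capacity from each nonempty cut of the subnetwork. Compression therefore preserves every $\operatorname{cap}(U)$. Before rounding, it also preserves every $\operatorname{net}(U)$. Rounding at most $n$ edges changes $\operatorname{net}(U)$ by at most $n\gamma\operatorname{cap}(U)$.

Deleting an isolated vertex does not change the defect. Suppose that $v$ is merged into $v'$. The cuts after contraction are the old cuts that do not separate $v$ from $v'$, so $d'\le d$.

For any other cut, we may assume $v\in U$ and $v'\notin U$. Put $U'=U\setminus\{v\}$. The contracted edge crosses $U$, so $\operatorname{cap}(\{v\})\le\operatorname{cap}(U)$. An edge crossing $U'$ either crosses $U$ or meets $v$, so $\operatorname{cap}(U')\le\operatorname{cap}(U)$. Consequently,

$$|\operatorname{net}(U)|\le|\operatorname{net}(U')|+|\operatorname{net}(\{v\})|\le(d'+t_v)\operatorname{cap}(U).$$

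The connectivity claim is immediate from the definitions. □

### A.3. Testing a labeling

A tree decomposition of width at most $2w+1$ can be found in time $2^{O(w)}n$ [29]. It yields an elimination order of $\mathcal S$. Put $\bot$ last and make it adjacent to every state.

Let $X_v$ be the set of later neighbors of $v$ in the filled graph, so $|X_v|\le2w+2$. The *parent* of $v$ is the earliest vertex of $X_v$. This defines a tree rooted at $\bot$. As usual in bucket elimination, $X_v$ consists of ancestors of $v$, and $X_u\subseteq X_v\cup\{v\}$ for each child $u$ of $v$.

Given a labeling, the test processes the states $v$ in order.

1. Let $F$ be the compression of the original edges whose earlier endpoint is $v$.
2. For each child $u$ in turn, replace $F$ by the compression of $F\cup F_u$.
3. Reject if $t_v>6\gamma(n+1)^2$ in $F$, or if $v$ is isolated in $F$ and $y(v)>0$.
4. Eliminate $v$ from $F$. The result is a forest $F_v$ on $X_v$.

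**Lemma A.3.** *The test accepts every canonical labeling. Every accepted labeling is $d$-balanced for $d=8\gamma(n+1)^3<1$.*

*Proof.* Consider the *current network*, consisting of the unused original edges, the forests not yet absorbed by their parents, and $F$. In step 3, every current edge at $v$ belongs to $F$, since all other current edges have both endpoints later than $v$. The test thus applies at most $2n$ compressions and $n$ eliminations to the current network.

For a canonical labeling, Lemmas A.1 and A.2 bound every current defect, and hence every $t_v$, by

$$4\gamma(n+1)^2+2n^2\gamma\le6\gamma(n+1)^2.$$

A state with $y(v)>0$ stays connected to $\bot$ until it is eliminated. The labeling is therefore accepted.

For any accepted labeling, the final network has one vertex and defect zero. Applying Lemma A.2 backward bounds the initial defect by $6n\gamma(n+1)^2+2n^2\gamma\le d$.

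Consider an initial component that does not contain $\bot$. Its last vertex $v$ is isolated when processed, so $y(v)=0$ and $v$ had no outgoing original edge. Since $d<1$, it had no incoming original edge either. The component is therefore the single vertex $v$, with $y(v)=0$. □

### A.4. The dynamic program

*Proof of Proposition 3.1.* Alongside the test, accumulate the $m$ sums $\sum_s y(s)c_j(s,\pi(s))$. At each state, start with its own term and add the totals of its children one at a time. At $\bot$, only add the children's totals. Round down to a float after each of these $2n$ operations.

A *record* at a step of processing $v$ consists of the labels on $X_v\cup\{v\}$, the forest $F$, and the $m$ rounded sums. We first count the records.

Each label has $O(L^2/\gamma)$ possible values. Each nonzero sum lies between $2^{-O(L')}$ and $2^{O(L')}$, so each sum has $O(L'/\gamma)$ possible values. The forest has $O(w)$ edges, and each capacity is one of $O(L)$ powers of two.

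To count the flows, regard $F$ as a network by itself. A single original edge has defect less than two, and the defect of a union is at most the sum of the defects. By Lemma A.2, the defect of $F$ is at most $2(n+1)^2+2n^2\gamma\le3(n+1)^2$. Each edge of a forest is the only edge crossing some cut. Its flow is therefore at most $3(n+1)^2$ times its capacity in absolute value, which leaves $O(n^2/\gamma)$ possibilities. Altogether there are $(L'/\delta)^{O(w+m)}$ records per step.

Now compute, from the leaves upward, all records attainable without rejection, keeping one witnessing partial labeling for each. Step 1 tries every labeling of $X_v\cup\{v\}$. Step 2 combines a current record with each record of the child $u$ that agrees with it on $X_u$. Distinct child subtrees are disjoint, and the computation in the subtree of $u$ depends on outside labels only through $X_u$. By induction, the tables contain exactly the attainable records. The total time is $(L'/\delta)^{O(w+m)}$.

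Output one witness policy for each attainable vector of totals at $\bot$. By Lemmas A.3 and A.1, all output policies are proper.

Let $\pi\in\Pi$. Its canonical labeling is accepted, so some output policy $\pi'$ has an accepted labeling with the same totals $\Sigma_1,\dots,\Sigma_m$. The rounding bounds and Lemma A.1 give

$$(1-\gamma)^{2n+1}\,c_j\cdot x_\pi\le\Sigma_j\le c_j\cdot x_\pi,$$

$$(1-\gamma)^{2n}(1-d)^n\,c_j\cdot x_{\pi'}\le\Sigma_j\le(1-d)^{-n}\,c_j\cdot x_{\pi'}.$$

Put $a=(1-\gamma)^{2n+1}(1-d)^n\ge1-10\gamma(n+1)^4\ge1-\delta/2$. Then

$$a\,c_j\cdot x_{\pi'}\le c_j\cdot x_\pi\le a^{-1}\,c_j\cdot x_{\pi'}.$$

Since $a^{-1}\le1+\delta$, the policy $\pi'$ is a representative of $\pi$. □
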